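# SHARP RATES FOR DISTRIBUTION RECOVERY WITH DOMAIN CONSTRAINTS: APPLICATIONS TO IRREGULARLY SAMPLED TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected SFBD learns a clean distribution from corrupted records by combining posterior sampling with a projection onto domain constraints. Its existing guarantee gives an $O(1/K)$ rate for the fit to the records. Recovery of the clean distribution is proved without a rate, assuming identifiability, compactness, continuity and an extra property of the projection. We determine the worst-case recovery error without these four assumptions. For every observation kernel, constraint set and bounded class of summaries, the error after $K$ updates equals the Le Cam modulus at $K^{-1/2}$, up to constants and an additive $K^{-1/2}$. When the modulus varies slowly, we also find the leading constant. For Lipschitz trajectories measured at Poisson times, whose intensity may depend on the unobserved trajectory, we prove identifiability and a Wasserstein rate of $\log\log K/\log K$. This rate is sharp, with an explicit constant, when each channel's intensity depends only on time and its current value. A variant using $N$ coarsened records attains the minimax rate without the finite-entropy assumption.

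## 1 INTRODUCTION

A generative model trained on intermittent clinical measurements is used to answer questions about what happened between them. A good fit to the records is therefore only an intermediate goal. What matters is the error in the recovered law of complete trajectories, and in summaries such as the lowest blood pressure during a stay.

Anonymous (2026) introduced Projected SFBD for this problem. Their Theorem 1 assumes a finite initial KL divergence and summable posterior errors. It shows that the observed-data KL divergence tends to zero, with a best-iterate rate of $O(1/K)$. The proof requires the record-dependent projections to act through a single target-preserving Markov kernel. Weak convergence to the target then follows from compactness, continuity and identifiability. This leaves open how fast the clean distribution is recovered, and whether the last three hypotheses hold for irregularly sampled trajectories.

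In this work, we prove matching upper and lower bounds on the recovery error for arbitrary observation kernels (Theorem 1). We keep the original conditions on initialization and posterior error, and analyze the record-dependent projection directly. The answer is the modulus of continuity that also governs minimax estimation of linear functionals. In ill-posed problems, $K$ updates with unlimited data thus have the same worst-case accuracy for a summary as the best estimator based on $K$ records.

We then compute this modulus for multichannel trajectories with range, cross-channel and slope constraints (Theorem 2). The full law is recovered at rate $\log\log K/\log K$, and the mean nadir at the square of that rate. The probability of a sustained episode admits no uniform rate. Finally, we give a finite-sample guarantee that holds for every admissible target (Theorem 3).

## 2 RELATED WORK

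With exact posteriors and no clean anchors, SFBD-OMNI (Lu et al., 2026b) is a relaxed form of the EM iteration of Richardson (1972) and Lucy (1974). Its descent inequalities go back to Csiszár & Tusnády (1984). Resmerita et al. (2007) study convergence for integral equations, and Aubin-Frankowski et al. (2022) give an $O(1/K)$ objective rate in spaces of measures. The closest recovery rate is due to Lu et al. (2025). For Gaussian noise of variance $\sigma^2$, they bound the best-iterate error in the characteristic function at $u$ by $O(e^{\sigma^2\|u\|^2/2}K^{-1/2})$. Sharp EM rates are also known for particular parametric models (Dwivedi et al., 2018). We know of no earlier two-sided characterization for general kernels.

A second line of work studies statistical limits. Donoho & Liu (1991) and Polyanskiy & Wu (2021) express the minimax risk for a linear functional through a modulus of continuity. Powers of $\log\log N/\log N$ are the minimax rates for scalar Poisson mixtures (Roueff & Rydén, 2005; Miao et al., 2021). Sparse functional data analysis usually estimates means and covariances (Yao et al., 2005), whereas our target is the whole trajectory law. Section A credits the techniques used in the proofs.

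## 3 PRELIMINARIES

Let $\mathcal H$ and $\mathcal Y$ be standard Borel spaces of clean samples and records. Let $r(dy\mid f)$ be a known Markov kernel, and put $T_rp=\int r(\cdot\mid f)\,p(df)$. The constraints define a Borel set $\mathcal G\subseteq\mathcal H$. We call the laws on $\mathcal G$ *admissible* and denote their set by $\mathfrak P_{\mathcal C}$. The target $p_{\rm data}$ is admissible, and $q=T_rp_{\rm data}$.

**Projected SFBD.** A feasibility projection is a Borel map $(y,f)\mapsto\Pi_y(f)\in\mathcal G$ such that

$$\Pi_y(f)=f\quad\text{for every }f\in\mathcal G\text{ and }r(\cdot\mid f)\text{-almost every }y.\tag{1}$$

The metric projection onto the admissible trajectories that interpolate $y$ has this property. Given learned posteriors $\hat u_y^k$, the population update is

$$p^{k+1}=(1-\gamma_k)p^k+\gamma_k\hat\rho^k,\qquad \hat\rho^k=\int(\Pi_y)_\#\hat u_y^k\,q(dy).\tag{2}$$

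Write $H_k=D_{\rm KL}(p_{\rm data}\|p^k)$ and $D_k=D_{\rm KL}(q\|T_rp^k)$. We take $p^0$ admissible, since projecting it onto $\mathcal G$ cannot increase $H_0$.

**Error control.** Let $u^{\rm data}$ and $u^k$ be the posteriors under $p_{\rm data}$ and $p^k$. As in Lu et al. (2026a) and Anonymous (2026), the numbers $\delta_k\ge0$ satisfy

$$\mathcal E(\hat u^k)\le\mathcal E(u^k)+\delta_k,\qquad \mathcal E(u)=\int D_{\rm KL}(u_y^{\rm data}\|u_y)\,q(dy).\tag{3}$$

For fixed $\beta,\gamma_{\max}\in(0,1)$ and $\gamma_{\rm base},v_0>0$, the steps are

$$v_{k+1}=\beta v_k+(1-\beta)\delta_k^2,\qquad \gamma_k=\min\{\gamma_{\rm base}/\sqrt{v_{k+1}},\,\gamma_{\max}\}.\tag{4}$$

**Distances.** For laws with densities $a,b$, define

$$\mathrm{TV}=\tfrac12\int|a-b|,\qquad \mathrm{Hel}^2=\int(\sqrt a-\sqrt b)^2,\qquad \Delta^2=\tfrac12\int\frac{(a-b)^2}{a+b}.$$

All three are jointly convex and satisfy the data-processing inequality. We use the standard comparisons

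$$\Delta^2\le\mathrm{TV}\le\Delta\le\mathrm{Hel}\le\sqrt2\,\Delta,\qquad \mathrm{Hel}^2\le D_{\rm KL}\le\chi^2.\tag{5}$$

## 4 SHARP RATES FOR PROJECTED SFBD

Identifiability concerns admissible laws whose record distributions coincide. A rate must also account for laws whose record distributions are merely close. This section shows that the separation between such laws determines the error of the algorithm.

### 4.1 Recovery with a Modulus of Continuity

Let $\mathcal F$ be a class of Borel summaries $\phi:\mathcal G\to\mathbb R$, and set

$$\|p-p'\|_{\mathcal F}=\sup_{\phi\in\mathcal F}\Big|\int\phi\,d(p-p')\Big|,\qquad B=\sup_{\phi\in\mathcal F}\ \sup_{f,g\in\mathcal G}|\phi(f)-\phi(g)|.$$

We assume $0<B<\infty$. Examples include the error in one bounded summary, total variation, and the Wasserstein distance $W_1$ on a bounded set.

**Definition 1 (Prior-Restricted Modulus).** *The Le Cam modulus of the constrained problem is*

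$$\omega(\varepsilon)=\sup\{\|p-p'\|_{\mathcal F}:\ p,p'\in\mathfrak P_{\mathcal C},\ \Delta(T_rp,T_rp')\le\varepsilon\}.$$

*We write $w_K=\omega(K^{-1/2})$.*

Fix $H>0$. A *run with budget $H$* is a choice of target, initialization, learned posteriors and error bounds satisfying Eqs. (2)–(4) and

$$H_0+\sum_k\delta_k\le H.$$

It is *exact* if $\hat u^k=u^k$ and $\delta_k=0$ for all $k$. Since $v_k\le\max\{v_0,H^2\}$, all steps are at least some $\gamma_{\min}>0$ that does not depend on the run. With $\bar p^K=K^{-1}\sum_{k<K}p^k$, the worst-case errors at budget $H$ are

$$e_K=\sup_{\text{runs}}\|\bar p^K-p_{\rm data}\|_{\mathcal F},\qquad e_K^{\rm ex}=\sup_{\text{exact runs}}\|p^K-p_{\rm data}\|_{\mathcal F}.$$

### 4.2 Posterior Updates with Record-Dependent Projection

Although $\Pi_y$ changes with the record, it is one fixed map on pairs $(f,y)$. Applying data processing to joint laws therefore gives a descent inequality from Eq. (1) alone. This yields the upper bounds.

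The lower bounds require showing that the algorithm cannot correct an error that is barely visible in the records. In $K$ exact updates, the iterate moves by at most $\sqrt{KD_0}$ in total variation. That estimate is insufficient, because $w_K$ can be much smaller. However, the displacement is itself barely visible in the records. After rescaling, it is a competitor in Definition 1, and we obtain

$$\|p^K-p^0\|_{\mathcal F}\le4\sqrt{KD_0}\;w_K.$$

Thus the same modulus controls both the error and the movement available to correct it.

### 4.3 From Observed Fit to Sharp Recovery

Let $\mathrm{kl}(a\|b)$ be the KL divergence between Bernoulli laws, and define

$$V(H)=\sup\{|a-b|:\ a\in[0,1],\ b\in(0,1),\ \mathrm{kl}(a\|b)\le H\}.$$

This is the largest total variation compatible with KL divergence at most $H$ (Vajda, 1970). The main theorem is proved in Section B.

**Theorem 1.** *For every kernel $r$, constraint set $\mathcal G$, projection satisfying Eq. (1), class $\mathcal F$ and budget $H$, the following hold.*

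*(a) Every run satisfies $\sum_kD_k\le H/\gamma_{\min}$. Hence $D_k\to0$ and $\min_{k<K}D_k=o(1/K)$. In an exact run, $D_k$ is nonincreasing.*

*(b) With $\kappa=\min\{1/2,\sqrt{H/8}\}$ and $C=2\max\{1,\sqrt{H/\gamma_{\min}}\}$, for every $K\ge1$,*

$$\kappa\,(w_K-BK^{-1/2})\le e_K\le Cw_K,\qquad e_K^{\rm ex}\le Cw_K.$$

*Moreover, $e_K+BK^{-1/2}\asymp w_K$, with constants depending only on $H$ and $\gamma_{\min}$.*

*(c) Let $\psi>0$ be eventually nonincreasing. Suppose $\psi(jK)/\psi(K)\to j^{-\alpha}$ for every integer $j\ge1$, where $0\le\alpha<1/2$. Then*

$$e_K^{\rm ex}\asymp\psi(K)\iff e_K\asymp\psi(K)\iff w_K\asymp\psi(K).$$

*The same equivalences hold for the upper bound $O(\psi(K))$.*

*(d) If $\omega(s\varepsilon)/\omega(\varepsilon)\to1$ as $\varepsilon\downarrow0$ for every $s>0$, then*

$$e_K\sim e_K^{\rm ex}\sim V(H)\,w_K.$$

**Remark 1.** Part (a) gives the earlier conclusions without the common-kernel assumption on the projection. In particular, suppose the iterates are weakly relatively compact, $T_r$ is weakly continuous and $\mathfrak P_{\mathcal C}$ is closed. Then $D_k\to0$ forces every limit point to be an admissible solution of $T_rp=q$. Parts (b)–(d) are the main contribution. Their proofs use only $\gamma_k\in[\gamma_{\min},1]$, so they also cover ordinary EM.

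**Remark 2.** Take $\mathcal F=\{\phi\}$. Suppose $\mathfrak P_{\mathcal C}$ is compact in a topology making $\int\phi\,dp$, $\int g\,dT_rp$ and $\int g^2\,dT_rp$ continuous in $p$. Here $g$ ranges over a vector space that contains the constants and is dense in each $L^2(T_rp)$. By Polyanskiy & Wu (2021, Theorem 1 and Proposition 3), the minimax root mean squared error for $\int\phi\,dp_{\rm data}$ from $K$ independent records is then of order $w_K$. Part (c) therefore equates the rate in iterations with the rate in sample size.

**Remark 3.** The additive term in (b) and the condition $\alpha<1/2$ in (c) are necessary. If $y=f$ and $\Pi_y(\cdot)=y$, the iterates converge geometrically and $e_K=O(1/K)$, whereas $w_K\asymp K^{-1/2}$.

## 5 IRREGULARLY SAMPLED TRAJECTORIES

In this section, we apply Theorem 1 to the trajectory law and to the types of clinical summary evaluated by Anonymous (2026). We then remove the assumption $H_0<\infty$. The proofs are in Section C.

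**Constraints.** Let $\mathcal H$ be the Sobolev space of paths $[0,\tau]\to\mathbb R^d$ with square-integrable derivative. Range and cross-channel constraints are given by a compact convex set $Q\subset\mathbb R^d$ with nonempty interior. For $L>0$, set

$$\mathcal G=\{f:\ f(t)\in Q,\ |f_c(t)-f_c(s)|\le L|t-s|\ \text{ for all }c,s,t\}.$$

The distance $W_1$ refers to $\|f\|_\infty=\max_{c,t}|f_c(t)|$. By Kantorovich duality, it corresponds to the class of 1-Lipschitz summaries.

**Sampling.** Write $f(\zeta)=f_c(t)$ for a location $\zeta=(c,t)$. Given $f$, the measured locations form a Poisson process with Borel intensity $\lambda(\zeta,f)\in[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+<\infty$. The record lists these locations and their values. Channels are thus measured at different times, and the intensity may depend on the entire trajectory.

We call the intensity *local* if $\lambda(\zeta,f)=\lambda_0(\zeta,f(\zeta))$. We call it *continuous* if it is uniformly continuous in $f$ for $\|\cdot\|_\infty$, uniformly in $\zeta$. Put

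$$n_x=\frac{\log x}{\log\log x}.$$

### 5.1 Main Results

**Theorem 2.** *In this model, the following hold. Statements about $e_K$ also hold for $e_K^{\rm ex}$.*

*(a) For every intensity, all admissible laws are identifiable, and $W_1(p^k,p_{\rm data})\to0$ along every run. The worst-case error in $W_1$ satisfies $e_K=O(1/n_K)$.*

*(b) For every local intensity, the worst-case error in $W_1$ is*

$$e_K=\big(V(H)+o(1)\big)\,dL\tau\,\frac{\log\log K}{\log K}.$$

*The right-hand side is also an upper bound for every continuous intensity.*

*(c) For every local intensity, the summaries in Table 1 have the stated errors.*

Table 1: Worst-case errors for population means of clinical summaries. For detection, $0<\tau_0<\tau$, and $\vartheta$ is the first coordinate of an interior point of $Q$.

| Task | Summary $\phi(f)$ | $e_K$ |
|---|---|---|
| Duration, dose | $\int_0^\tau g(f_1(t))\,dt$, with $g$ bounded and Borel | $O(K^{-1/2})$ |
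| Severity (nadir) | $\min_t f_1(t)$ | $\Theta(n_K^{-2})$ |
| Detection | $\mathbf 1\{f_1<\vartheta$ on some closed interval of length $\tau_0\}$ | $V(H)+o(1)$ |

**Sampling frequency.** The constant in (b) does not involve the intensity. Measuring ten times as often leaves the leading term unchanged, while halving the slope bound halves it.

**Unknown intensities.** The proof of (a) uses only the bounds $\lambda_\pm$. It applies unchanged when the clean sample is a pair consisting of a trajectory and a patient-specific intensity function. The budget then refers to the law of the pair, and $W_1$ to its trajectory marginal.

**Detection.** An arbitrarily brief return to the threshold can interrupt an episode. For this reason, a uniform detection guarantee needs a further condition on trajectories near the threshold.

### 5.2 Removing the Finite-Entropy Assumption

The condition $H_0<\infty$ is restrictive on path space, where no single initialization dominates all targets. Coarsening the records removes it and also handles finite samples.

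**Theorem 3.** *For every large $N$, there are a coarsening of the records and a finitely supported admissible $p^0$, depending only on $N$ and the model, with the following property. Run the exact updates for the coarsened kernel, with $q$ replaced by the empirical law of $N$ independent coarsened records. Then, uniformly over $K\ge\sqrt N$,*

$$\sup_{p_{\rm data}\in\mathfrak P_{\mathcal C}}\mathbb E\,W_1(\bar p^K,p_{\rm data})=O(1/n_N).$$

*For local or continuous intensities, this risk is at most $(2+o(1))\,dL\tau/n_N$. For local intensities, every estimator based on the $N$ original records has worst-case risk at least $(1/2-o(1))\,dL\tau/n_N$.*

## 6 CONCLUSION

We characterized the worst-case recovery error of Projected SFBD through a modulus of continuity and evaluated that modulus for irregularly sampled trajectories. Theorems 1 and 2 concern the population update. Like the earlier guarantee, they assume the error bounds in Eq. (3) and do not certify them for a trained network. Theorem 3 uses exact posteriors and a large initial support, and leaves a factor of four between its upper and lower constants.

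## A ORIGINS OF THE PROOF TECHNIQUES

Lemma 1 adapts the one-step argument of Anonymous (2026) by applying data processing to joint laws. Lemma 2 is the classical EM descent inequality. Comparing an iterative method with a modulus of continuity is standard for linear regularization in Hilbert space (Engl et al., 1996). The two-point mixtures follow Le Cam's method. The step that turns them into lower bounds for the nonlinear iteration is Lemma 4.

The qualitative identifiability in Theorem 2 also follows from the classical fact that a Cox process determines the law of its directing measure (Last & Penrose, 2017, Chapter 13). Our quantitative bounds use polynomial approximation, factorial moments and moment matching, as surveyed by Wu & Yang (2020). Lemma 5 is the easy direction of the duality in Polyanskiy & Wu (2021). The nadir bounds use the Jackson kernel and the approximate degree of OR (Nisan & Szegedy, 1994). The proof of Theorem 3 uses a truncated form of the comparison argument of Csiszár & Tusnády (1984).

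## B PROOF OF THEOREM 1

We first establish descent, then a rescaling property of the modulus, and then the bound on movement. Throughout, $T=T_r$, $\|\cdot\|=\|\cdot\|_{\mathcal F}$ and $D(p)=D_{\rm KL}(q\|Tp)$. For the posterior $u^p$ under $p$, the KL chain rule gives

$$D_{\rm KL}(p_{\rm data}\|p)=D(p)+\mathcal E(u^p).\tag{6}$$

### B.1 Descent under Projection

**Lemma 1.** *Every run satisfies $H_{k+1}\le H_k-\gamma_kD_k+\gamma_k\delta_k$.*

*Proof.* Consider the joint laws $p_{\rm data}(df)r(dy\mid f)$ and $q(dy)\hat u_y^k(df)$. Their KL divergence is $\mathcal E(\hat u^k)$. The map $(f,y)\mapsto\Pi_y(f)$ sends the first to $p_{\rm data}$, by Eq. (1), and the second to $\hat\rho^k$. Data processing and Eqs. (3) and (6) give

$$D_{\rm KL}(p_{\rm data}\|\hat\rho^k)\le H_k-D_k+\delta_k.$$

Convexity of KL completes the proof. All terms are finite by induction. □

**Lemma 2.** *Let $p$ be admissible with $D(p)<\infty$, and put $\ell=dq/dTp$ and $\rho(p)=\int u_y^p\,q(dy)$. The projection acts as the identity almost surely under $q(dy)u_y^p(df)$, and*

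$$\frac{d\rho(p)}{dp}(f)=\int\ell(y)\,r(dy\mid f),\qquad D(\rho(p))\le D(p)-D_{\rm KL}(\rho(p)\|p).$$

*Proof.* The law $\pi=q(dy)u_y^p(df)$ has density $\ell(y)$ with respect to $p\otimes r$. Together with Eq. (1), this proves the first two claims. The chain rule over $f$ gives

$$D(p)=D_{\rm KL}(\pi\|p\otimes r)=D_{\rm KL}(\rho(p)\|p)+D_{\rm KL}(\pi\|\rho(p)\otimes r).$$

Passing to record marginals shows that the last term is at least $D(\rho(p))$. □

By convexity of $D$, exact runs therefore satisfy

$$D_{k+1}\le D_k-\gamma_kD_{\rm KL}(\rho(p^k)\|p^k).\tag{7}$$

### B.2 Rescaling the Modulus

**Lemma 3.** *Let $p,p'$ be admissible, with $\mathrm{TV}(p,p')\le t$ and $\Delta(Tp,Tp')\le\varepsilon$, where $t>0$. For every $\eta\in(0,1)$,*

$$\|p-p'\|\le\frac{t}{1-\eta}\;\omega\Big(\frac{(1-\eta)\varepsilon}{t\sqrt\eta}\Big).$$

*In particular, $\|p-p'\|\le2t\,\omega(\varepsilon/t)$.*

*Proof.* The positive and negative parts $(p-p')_\pm$ have the same mass $s\le t$. Define admissible laws

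$$\mu_\pm=\frac{1-\eta}{t}(p-p')_\pm+\Big(1-\frac{(1-\eta)s}{t}\Big)\frac{p+p'}2.$$

Then $\mu_+-\mu_-=\frac{1-\eta}{t}(p-p')$ and $T\mu_++T\mu_-\ge\eta(Tp+Tp')$. The definition of $\Delta$ gives $\Delta(T\mu_+,T\mu_-)\le(1-\eta)\varepsilon/(t\sqrt\eta)$. Apply Definition 1 to $\mu_\pm$. For the last claim, take $\eta=1/2$. □

### B.3 Movement of Exact Iterates

**Lemma 4.** *In an exact run, every convex combination $p$ of $p^0,\dots,p^K$ satisfies $\|p-p^0\|\le4\sqrt{KD_0}\,w_K$.*

*Proof.* Pinsker's inequality, Cauchy–Schwarz and Eq. (7) give

$$\mathrm{TV}(p,p^0)\le\sum_{k<K}\gamma_k\sqrt{\tfrac12D_{\rm KL}(\rho(p^k)\|p^k)}\le\sqrt{KD_0}.$$

This settles the case $D_0=0$. Also $D(p)\le D_0$, so

$$\Delta(Tp,Tp^0)\le\mathrm{Hel}(Tp,q)+\mathrm{Hel}(q,Tp^0)\le2\sqrt{D_0}.$$

Apply Lemma 3 with $t=2\sqrt{KD_0}$ and $\varepsilon=2\sqrt{D_0}$. □

### B.4 Proof of Theorem 1

*Proof.* Step 1 gives the upper bounds. Steps 2 and 3 construct slow runs, and Steps 4 and 5 match the bounds.

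**Step 1: Upper bounds.** Summing Lemma 1 gives $H_k\le H$ and $\sum_k\gamma_kD_k\le H$. For $K\ge2$,

$$\lfloor K/2\rfloor\min_{k<K}D_k\le\sum_{k\ge K/2}D_k\longrightarrow0.$$

Together with Eq. (7), this proves (a).

Let $p=\bar p^K$ in any run, or $p=p^K$ in an exact run. By convexity or monotonicity,

$$D_{\rm KL}(p_{\rm data}\|p)\le H,\qquad \Delta^2(q,Tp)\le D(p)\le\frac{H}{\gamma_{\min}K}.$$

Lemma 3 with $t=C/2\ge1$ proves both upper bounds in (b). Data processing through indicators of sets shows that $\mathrm{TV}(p,p_{\rm data})\le V(H)$. Hence Lemma 3 with $t=V(H)$ also gives

$$\max\{e_K,e_K^{\rm ex}\}\le\frac{V(H)}{1-\eta}\,\omega(C_\eta K^{-1/2}),\tag{8}$$

where $C_\eta$ depends only on $\eta$, $H$ and $\gamma_{\min}$.

**Step 2: Slow exact runs.** Fix $s>0$ and admissible $\mu,\mu'$ with $\Delta(T\mu,T\mu')\le sK^{-1/2}$. Take $a,b$ as in the definition of $V(H)$, put $b_*=\min\{b,1-b\}$, and set

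$$p_{\rm data}=a\mu+(1-a)\mu',\qquad p^0=b\mu+(1-b)\mu'.$$

Data processing gives $H_0\le\mathrm{kl}(a\|b)\le H$. Moreover,

$$D_0\le\chi^2(q\|Tp^0)=(a-b)^2\int\frac{(T\mu-T\mu')^2}{bT\mu+(1-b)T\mu'}\le\frac{2(a-b)^2s^2}{b_*K}.\tag{9}$$

The initial error is $|a-b|\,\|\mu-\mu'\|$. Subtract the movement allowed by Lemma 4 and take the supremum over $\mu,\mu'$. This yields

$$\min\{e_K,e_K^{\rm ex}\}\ge|a-b|\Big(\omega(sK^{-1/2})-4s\sqrt{2/b_*}\;w_K\Big).\tag{10}$$

**Step 3: Stationary inexact runs.** Take $\mu,\mu'$ as above with $s=1$. Put

$$p'=\tfrac12(\mu+\mu'),\qquad p_{\rm data}=p'+\kappa(\mu-\mu'),\qquad p^0=\rho(p').$$

Then $H':=D_{\rm KL}(p_{\rm data}\|p')\le\mathrm{kl}(\frac12+\kappa\|\frac12)\le4\kappa^2$. The computation in Eq. (9) gives $\chi^2(q\|Tp')\le4\kappa^2/K$. By data processing and Eq. (6), $H_0\le\mathcal E(u^{p'})\le H'$.

Use $\hat u^k=u^{p'}$ for $k<K$, and exact posteriors afterwards. Then $p^k=p^0$ for $k\le K$. By Eq. (6), Lemma 2 and $\log x\le x-1$,

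$$\mathcal E(u^{p'})-\mathcal E(u^0)\le H'-H_0=\int\log\frac{dp^0}{dp'}\,dp_{\rm data}\le\int\frac{dq}{dTp'}\,dq-1\le\frac{4\kappa^2}{K}.$$

We may thus take $\delta_k=4\kappa^2/K$ for $k<K$ and $\delta_k=0$ afterwards. The budget used is at most $8\kappa^2\le H$.

The kernel $u^{p'}$ maps $q$ to $p^0$ and $Tp'$ to $p'$. Hence $\mathrm{TV}(p^0,p')\le\mathrm{TV}(q,Tp')\le\kappa K^{-1/2}$, and

$$\|\bar p^K-p_{\rm data}\|\ge\kappa\|\mu-\mu'\|-\kappa BK^{-1/2}.$$

Taking the supremum proves the lower bound in (b). Lemma 3, applied to point masses with $t=\sqrt K$ and $\varepsilon=1$, gives $BK^{-1/2}\le2w_K$. This completes (b).

**Step 4: Equivalence of rates.** Let $\tilde e_K$ denote either worst-case error. Eq. (10) with $a=\frac12+\kappa$, $b=\frac12$ and $s=1/j$ gives

$$w_{j^2K}\le\tilde e_K/\kappa+8w_K/j.\tag{11}$$

Suppose $\tilde e_K=O(\psi(K))$, and fix $j\ge2$ with $32j^{2\alpha-1}\le1$. For all $K$ beyond some $K_0$, we have $\psi(K)\le2j^{2\alpha}\psi(j^2K)$. The ratios $x_K=w_K/\psi(K)$ then satisfy $x_{j^2K}\le O(1)+x_K/2$. They are therefore bounded along $K=j^{2i}K_0$. Monotonicity of $w$ and $\psi$ extends the bound to all large $K$, so $w_K=O(\psi(K))$. The converse follows from (b).

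If $\tilde e_K\asymp\psi(K)$, the preceding bound and (b) give $w_K\asymp\psi(K)$. Conversely, suppose $c_1\psi(K)\le w_K\le c_2\psi(K)$ for large $K$. Eq. (11) gives

$$\liminf_K\tilde e_K/\psi(K)\ge\kappa\,(c_1j^{-2\alpha}-8c_2/j),$$

which is positive for large $j$. This proves (c).

**Step 5: The leading constant.** Under the hypothesis of (d), divide Eqs. (8) and (10) by $w_K>0$ and let $K\to\infty$. Then let $\eta\downarrow0$ in the upper bound. In the lower bound, let $s\downarrow0$ and take the supremum over $a,b$. Both bounds become $V(H)$. □

## C PROOFS FOR IRREGULARLY SAMPLED TRAJECTORIES

We bound the modulus from above using statistics with small bias, and from below using laws whose low-order marginals agree.

### C.1 Statistics with Small Bias

**Lemma 5.** *Let $U$ be a possibly randomized statistic of the record. Suppose $|\mathbb E[U\mid f]-\phi(f)|\le b$ and $\mathbb E[U^2\mid f]\le S^2$ for all $f\in\mathcal G$. Then all admissible $p,p'$ satisfy*

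$$\Big|\int\phi\,d(p-p')\Big|\le2b+2S\,\Delta(Tp,Tp').$$

*Proof.* Averaging out the randomization preserves both hypotheses. The two biases contribute at most $2b$. By Cauchy–Schwarz,

$$\Big|\int U\,d(Tp-Tp')\Big|^2\le2\Delta^2\int U^2\,d(Tp+Tp')\le4S^2\Delta^2.\qquad\square$$

For $X\sim\mathrm{Poisson}(a)$, the falling factorials $(X)_k=X(X-1)\cdots(X-k+1)$ satisfy

$$\mathbb E(X)_k=a^k,\qquad \mathbb E(X)_k^2=\sum_{i=0}^k\binom ki^2i!\,a^{2k-i}\le a^k(a+k)^k.\tag{12}$$

The inequality uses $\binom ki\,i!\le k^i$.

### C.2 Stability under Informative Sampling

Let $m$ be a large multiple of $d$. Divide each channel's time axis into $m/d$ equal cells, and let $\zeta_1,\dots,\zeta_m$ be their centers. Let $I_i$ be the window of length $h=d\tau/(m\log m)$ centered at $\zeta_i$. We take $m$ large enough that $\lambda_+h\le1$.

Round each measured value to the nearest multiple of $Lh$. The *coarsened record* counts the measurements for each pair of a window and a rounded value. Denote its observation operator by $T^\circ$.

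**Lemma 6.** *There is a constant $A\ge1$ depending only on $\lambda_+/\lambda_-$ with the following property. Fix $\theta\in(0,1)$, let $x\to\infty$, and choose $m\sim(1-\theta)n_x/A$. Uniformly over admissible $p,p'$,*

$$W_1(p,p')\le\frac{A+o(1)}{1-\theta}\,\frac{dL\tau}{n_x}+x^{(1-\theta)/2+o(1)}\,\Delta(T^\circ p,T^\circ p').$$

*For a continuous intensity, one may take $A=1$.*

*Proof.* A record that meets every window nearly determines the trajectory. Such records are rare, and their probability depends on the trajectory. We correct this selection effect with a truncated geometric series.

**Step 1: Approximation from window values.** Let $\phi$ be 1-Lipschitz. After subtracting a constant, $|\phi|\le B$. For a vector $z$ of $m$ rounded values, define

$$\mathcal G_z=\{g\in\mathcal G:\ |g(\zeta_i)-z_i|\le Lh\text{ for all }i\}.$$

We consider only nonempty sets $\mathcal G_z$. The slope bound shows that their diameter is at most

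$$\varrho=2Lh+dL\tau/m=(1+o(1))\,dL\tau/m.$$

Let $\phi_z$ be the midpoint of the infimum and supremum of $\phi$ on $\mathcal G_z$. Then $|\phi-\phi_z|\le\varrho/2$ on $\mathcal G_z$.

Put $a_i(g)=\int_{I_i}\lambda(\zeta,g)\,d\zeta$. Choose $b_i(z)\in[\lambda_-h,\lambda_+h]$ and $\xi\in(0,1)$ such that

$$1-\xi\le a_i(g)/b_i(z)\le1\qquad\text{for all }i,z\text{ and }g\in\mathcal G_z.$$

In general, take $b_i(z)=\lambda_+h$ and $\xi=1-\lambda_-/\lambda_+$. For a continuous intensity, take $b_i(z)=\sup_{\mathcal G_z}a_i$. Since $\varrho\to0$, we may then let $\xi\to0$ as $m\to\infty$.

Set $J=\lceil m\log16/\log(1/\xi)\rceil$ and $A=\lim(m+2J)/m$. In the continuous case, $A=1$.

**Step 2: The statistic.** For $j\ge0$, define

$$P_j(n,b)=\sum_{l=0}^j(-1)^l\binom jl\frac{(n)_{l+1}}{b^{l+1}}.$$

Then $P_j(0,b)=0$. For $X\sim\mathrm{Poisson}(a)$, Eq. (12) gives $\mathbb EP_j(X,b)=(a/b)(1-a/b)^j$.

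Let $X_i$ count the measurements in $I_i$, and let $Z_i$ be the rounded value of a uniformly chosen one. Set $U=0$ if some window is empty, and otherwise set

$$U=\phi_Z\sum_{j_1+\dots+j_m\le J}\ \prod_{i=1}^mP_{j_i}\big(X_i,b_i(Z)\big).$$

This is a randomized statistic of the coarsened record.

Given $f$, each window contains a Poisson number of independent, identically distributed points. For the analysis, draw a fictitious $Z_i$ from the same one-point law when $X_i=0$. The displayed formula remains valid because $P_j(0,b)=0$. The variables $X_1,\dots,X_m,Z_1,\dots,Z_m$ are now independent given $f$. Also $f\in\mathcal G_Z$, since the time offset and the rounding each contribute at most $Lh/2$.

**Step 3: Bias.** Condition on $f$ and $Z$, and put $s_i=a_i(f)/b_i(Z)\in[1-\xi,1]$. Let $G_i$ be independent with $\Pr(G_i=j)=s_i(1-s_i)^j$. Then

$$\mathbb E[U\mid f,Z]=\phi_Z\Pr(G_1+\dots+G_m\le J).$$

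Stochastic domination gives $\mathbb E\,\xi^{-G_i/2}\le(1-\xi)/(1-\sqrt\xi)\le2$. By Markov's inequality,

$$\Pr(G_1+\dots+G_m>J)\le2^m\xi^{J/2}\le2^{-m}.$$

The bias of $U$ is therefore at most $\varrho/2+B2^{-m}$.

**Step 4: Second moment.** For $a\le b\le1$, Eq. (12) gives $\mathbb E[(X)_k^2]/b^{2k}\le((k+1)/b)^k$. For $j\le J$, Minkowski's inequality and $j+2\le2^{j+1}$ then yield

$$\mathbb EP_j(X,b)^2\le4^j\Big(\frac{j+2}b\Big)^{j+1}\le\Big(\frac8b\Big)^{j+1}(J+2)^j.$$

The sum defining $U$ has at most $2^{m+J}$ terms. Conditional independence and a second use of Minkowski's inequality give

$$\mathbb E[U^2\mid f]\le S^2:=B^2\Big(\frac{32}{\lambda_-h}\Big)^{m+J}(J+2)^J.$$

Since $J=O(m)$ and $\log(1/h)\sim\log m$,

$$\log S^2\le(1+o(1))(m+2J)\log m=(1-\theta+o(1))\log x.$$

Apply Lemma 5 to $T^\circ$ and take the supremum over $\phi$. □

### C.3 Laws with Matching Marginals

A local intensity can be compared with constant intensities by thinning. Retaining each measurement $(\zeta,v)$ with probability $\lambda_0(\zeta,v)/\lambda_+$ turns a record of intensity $\lambda_+$ into one of intensity $\lambda$. Retaining it with probability $\lambda_-/\lambda_0(\zeta,v)$ turns intensity $\lambda$ into $\lambda_-$. Data processing gives, for every class $\mathcal F$,

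$$\omega_{\lambda_+}\le\omega\le\omega_{\lambda_-}.\tag{13}$$

Put $\Lambda=\lambda_+d\tau$.

**Lemma 7.** *Let the intensity be local. Suppose admissible laws $\mu,\mu'$ give the same joint law to the values at any fewer than $n$ locations. Then*

$$\Delta^2(T\mu,T\mu')\le\mathrm{TV}(T\mu,T\mu')\le\Lambda^n/n!.$$

*If $n\sim(1+\theta)n_x$ with $\theta>0$, this bound is $x^{-1-\theta+o(1)}$.*

*Proof.* By thinning, it suffices to consider the constant intensity $\lambda_+$. The two record laws then agree on records with fewer than $n$ measurements. The remaining records have probability at most $\Lambda^n/n!$, by Eq. (12) and Markov's inequality. Stirling's formula gives the last claim. □

### C.4 Proof of Theorem 2

*Proof.* We compute the modulus for each class and apply Theorem 1.

**Step 1: Wasserstein upper bounds.** Data processing gives $\Delta(T^\circ p,T^\circ p')\le\Delta(Tp,Tp')$. Apply Lemma 6 and then let $\theta\downarrow0$ to obtain

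$$\omega(x^{-1/2})\le(A+o(1))\,dL\tau/n_x.\tag{14}$$

Thus $\omega(0+)=0$, which proves identifiability. Also $W_1(p^k,p_{\rm data})\le\omega(\sqrt{D_k})\to0$. Theorem 1(b) completes part (a).

For continuous intensities, Eq. (14) holds with $A=1$. By Eq. (13), the same is true for local intensities. Eq. (8), with $\eta\downarrow0$ after $K\to\infty$, gives the upper bound in part (b).

**Step 2: Wasserstein lower bound.** Use $m\sim(1+\theta)n_x$ cells as in Section C.2. Let $g_i$ be the tent supported on cell $i$, with slopes $\pm L$ and height $dL\tau/(2m)$. Fix an interior point $z_0$ of $Q$. For large $m$, all trajectories

$$f_\sigma=z_0+\sum_{i=1}^m\sigma_ig_i,\qquad\sigma\in\{-1,1\}^m,$$

are admissible.

Let $\mu$ and $\mu'$ be uniform over those with $\prod_i\sigma_i=1$ and $\prod_i\sigma_i=-1$, respectively. Any $m-1$ signs are independent and uniform under both laws, and each value depends on at most one sign. Hence Lemma 7 applies with $n=m$. Distinct trajectories $f_\sigma$ are at distance $dL\tau/m$, so

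$$W_1(\mu,\mu')=dL\tau/m,\qquad \mathrm{TV}(T\mu,T\mu')\le x^{-1-\theta+o(1)}.\tag{15}$$

Letting $\theta\downarrow0$ and using Step 1 gives $\omega(x^{-1/2})\sim dL\tau/n_x$ for local intensities. This modulus varies slowly, so Theorem 1(d) completes part (b).

**Step 3: Nadir upper bound.** Let $\phi(f)=\min_tf_1(t)$, and let $[v_-,v_+]$ be the range of the first coordinate on $Q$. For $v$ in this interval, let $X_v$ count the first-channel measurements below $v$. Given $f$, it is Poisson with mean $\lambda_+\tau s_v$, where $s_v\in[0,1]$.

If $v\le\phi(f)$, then $s_v=0$. Otherwise, $f_1<v$ on an interval of length at least $\min\{\tau,(v-\phi(f))/L\}$. Hence $s_v\ge c\,(v-\phi(f))$, with $c>0$ depending only on the model.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and define

$$P(s)=\Big(\frac{1-\mathsf T_n(1-2s)}{2n^2s}\Big)^2=\sum_{k\le2n-2}c_ks^k.$$

Since $P(\sin^2t)=(\sin(nt)/(n\sin t))^4$, we have $P(0)=1$ and $0\le P(s)\le\min\{1,(n^2s)^{-2}\}$ on $(0,1]$. The Chebyshev recurrence gives $\sum_k|c_k|\le\exp(O(n))$. The statistic

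$$U=v_-+\int_{v_-}^{v_+}\sum_kc_k\frac{(X_v)_k}{(\lambda_+\tau)^k}\,dv$$

has conditional mean $\phi(f)+\int_{\phi(f)}^{v_+}P(s_v)\,dv$. Its bias is thus at most $2/(cn^2)$. By Eq. (12), its second moment is at most $\exp(O(n\log n))$. Taking $n$ to be a sufficiently small constant multiple of $n_K$ in Lemma 5 gives $w_K=O(n_K^{-2})$.

**Step 4: Nadir lower bound.** Nisan & Szegedy (1994) prove that a real polynomial approximating OR within $1/3$ on $\{0,1\}^M$ has degree at least $\sqrt{M/6}$. Take $M=7n^2$. By linear programming duality, there is a signed measure on $\{0,1\}^M$ of $\ell^1$ norm one that annihilates all polynomials of degree at most $n$ and integrates OR to at least $1/3$. Twice its positive and negative parts are probability laws. They have the same marginals on any $n$ bits, and their probabilities of OR differ by at least $2/3$.

Divide the first channel into $M$ equal cells with tents $g_i$ of slopes $\pm L$. Map $\sigma\in\{0,1\}^M$ to $z_0-\sum_i\sigma_ig_i$, which is admissible for large $M$. Its nadir is $z_{0,1}-L\tau\,\mathrm{OR}(\sigma)/(2M)$. The two resulting laws have mean nadirs at least $L\tau/(21n^2)$ apart. Lemma 7 with $n\sim2n_K$ gives $w_K=\Omega(n_K^{-2})$. Apply Theorem 1(c) with $\psi(K)=n_K^{-2}$.

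**Step 5: Duration, dose and detection.** For $\phi(f)=\int g(f_1(t))\,dt$, sum $g(v)/\lambda_0(\zeta,v)$ over the first-channel measurements. This statistic is unbiased and has uniformly bounded second moment. Lemma 5 and Theorem 1(b) give the rate $O(K^{-1/2})$.

For detection, choose $z_0$ with first coordinate $\vartheta$. Let $f$ be the constant path $z_0$ with its first channel lowered by a small $s>0$. Fix a finite set of times that meets every closed subinterval of length $\tau_0$. Obtain $f'$ by adding first-channel tents of height $s$ and slopes $\pm L$ at those times.

Then $\phi(f)=1$ and $\phi(f')=0$, while the paths differ on a set of length $O(s)$. By thinning, their record laws are within $O(s)$ in total variation. Thus $\omega(\varepsilon)=1$ for all $\varepsilon>0$, and Theorem 1(d) applies. □

### C.5 Proof of Theorem 3

*Proof.* For a local intensity, first thin the records to the constant intensity $\lambda_-$, so that $A=1$ in Lemma 6. Fix $\theta\in(0,1)$ and use that lemma's coarsening with $x=\sqrt N$. Given $f$, a coarsened record consists of $M=O(m^2\log m)$ independent Poisson counts. Their means lie in $[0,1]$ and sum to at most $\Lambda$. Note that $\sqrt M=o(\log N)$. Let $q^\circ=T^\circ p_{\rm data}$, and let $\hat q$ be the empirical law.

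**Step 1: Initialization.** Partition $[0,1]$ into $\{0\}$ and the intervals $((j-1)/N,j/N]$ for $1\le j\le N$. Group together admissible trajectories whose mean vectors lie in the same product cell. Choose one representative from each nonempty group, and let $p^0$ be uniform on the representatives.

Mapping each trajectory to its representative sends $p_{\rm data}$ to a law $\nu$. Poisson laws with means $a,a'$ are within $|a-a'|$ in total variation, so

$$D_{\rm KL}(\nu\|p^0)\le M\log(N+1),\qquad \mathrm{TV}(T^\circ\nu,q^\circ)\le M/N.$$

Members of a group have the same zero means, so $\hat q\ll T^\circ p^0$ almost surely. Since $p^{k+1}\ge(1-\gamma_{\max})p^k$, all updates are well defined.

**Step 2: Comparison with $\nu$.** Put

$$\ell_k=\frac{d\hat q}{dT^\circ p^k},\qquad F_k=\log\big(1-\gamma_k+\gamma_k\min\{\ell_k,8\}\big).$$

The oscillation of $F_k$ is at most $C_0=8/(1-\gamma_{\max})$. The density formula in Lemma 2, with $\hat q$ in place of $q$, and Jensen's inequality give

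$$\int\log\frac{dp^{k+1}}{dp^k}\,d\nu\ge\int F_k\,dT^\circ\nu\ge\int F_k\,d\hat q-C_0\,\mathrm{TV}(\hat q,T^\circ\nu).$$

For every $t\ge0$, we have $t\log\min\{t,8\}-t+1\ge(\sqrt t-1)^2$. For $t\le8$ this follows from $\log\sqrt t\ge1-1/\sqrt t$, and for $t>8$ from $\log8>2$. Concavity of the logarithm therefore gives

$$\int F_k\,d\hat q\ge\gamma_k\int\big(\ell_k\log\min\{\ell_k,8\}-\ell_k+1\big)\,dT^\circ p^k\ge\gamma_{\min}\mathrm{Hel}^2(\hat q,T^\circ p^k).$$

The integrals against $\nu$ telescope to at most $D_{\rm KL}(\nu\|p^0)$. By convexity,

$$\gamma_{\min}\mathrm{Hel}^2(\hat q,T^\circ\bar p^K)\le\frac{M\log(N+1)}K+C_0\Big(\frac MN+\mathrm{TV}(\hat q,q^\circ)\Big).\tag{16}$$

**Step 3: Sampling error.** Write $|y|$ for the total count and put $s=M^{-1/2}$. Cauchy–Schwarz gives

$$\Big(\sum_y\sqrt{q^\circ(y)}\Big)^2\le\sum_ys^{|y|}\sum_yq^\circ(y)s^{-|y|}\le(1-s)^{-M}\exp(\Lambda/s)=\exp(O(\sqrt M)).$$

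Hence

$$\mathbb E\,\mathrm{TV}(\hat q,q^\circ)\le\frac1{2\sqrt N}\sum_y\sqrt{q^\circ(y)}\le N^{-1/2+o(1)}.$$

For $K\ge\sqrt N$, Eqs. (5) and (16) and the triangle inequality for $\mathrm{Hel}$ yield $\mathbb E\,\Delta(q^\circ,T^\circ\bar p^K)\le N^{-1/4+o(1)}$. Since $n_{\sqrt N}\sim n_N/2$, Lemma 6 gives

$$\mathbb E\,W_1(\bar p^K,p_{\rm data})\le\frac{2A+o(1)}{1-\theta}\,\frac{dL\tau}{n_N}+N^{-\theta/4+o(1)}.$$

All bounds are uniform in the target and in $K$. Letting $\theta\downarrow0$ sufficiently slowly proves both upper bounds.

**Step 4: Minimax lower bound.** Use the pair in Eq. (15) with $x=N$. The laws of $N$ independent records are within $N^{-\theta+o(1)}$ in total variation. For every estimate $\hat p$,

$$W_1(\hat p,\mu)+W_1(\hat p,\mu')\ge dL\tau/m.$$

Integrate this inequality against the common part of the two sample laws, which has mass $1-o(1)$. One of the two risks is then at least $(1-o(1))\,dL\tau/(2m)$. Since $m\sim(1+\theta)n_N$ and $\theta>0$ is arbitrary, the claim follows. □
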